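\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Anch}{\textsc{AnchoredHedge}}
\newcommand{\Des}{\textsc{DesignedHedge}}
\newcommand{\Start}{\textsc{Start}}
\newcommand{\Ada}{\textsc{AdaHedge}}

\begin{document}

\title{Hedging with Few Queries: Minimax Regret for Low Rank Experts with Limited Advice}
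\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction with expert advice when the $N\times T$ loss matrix is adversarial but has rank $r$, its column space is unknown, and only $k$ losses can be queried per round. For general losses the query limit costs $\sqrt{NT/k}$ regret. We prove that for $k\ge 9r$ an efficient algorithm has regret $O(\sqrt{T\log N}+N\sqrt r/k)$, so this cost stops growing with $T$. The second term is optimal up to a constant, and the result extends to approximately low rank losses. For every budget $k$ and every $T\ge N^7$, we characterize the minimax regret up to logarithmic factors by a packing problem in $\R^r$. In particular, with two queries it is $N^{1/2-1/(r-1)}\sqrt T$ for $r\ge3$. The budget at which the polynomial dependence on $N$ disappears lies between about $r/3$ and $2r/3$, which is below the rank.
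\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner that chooses repeatedly among many options often cannot afford to evaluate all of them. A service with hundreds of forecasting models can score only a few on each day's data, and a router can probe only a few of its paths. If the options (experts) are the rows of a loss matrix and the rounds are its columns, the learner sees $k$ of the $N$ entries of each column. Over $T$ rounds its regret is then of order $\sqrt{NT/k}$ in the worst case \cite{seldin}, against $\sqrt{T\log N}$ when it sees everything.

The losses in these examples are strongly related. Similar models fail on the same days, and the delays of many paths are sums of the delays of a few congested links. The loss matrix is therefore close to a matrix of small rank $r$. However, the learner does not know how the experts depend on the latent factors, and the factors need not follow any distribution.

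With full information, the effect of an unknown low rank structure is well understood \cite{hklm,korenlivni}. With a single query, it does not help \cite{gl}. To our knowledge the budgets in between have remained open, with no upper bound that makes use of the rank. This leaves two questions. How many queries per round does it take to benefit from low rank? And what is the best possible regret for a given budget?

In this work, we answer both. When $k\ge9r$, the learner pays the unstructured rate for about $Nr/k$ rounds, and afterwards only the full information rate. When $k$ is below $r/(1+\log N)$, low rank improves the regret by at most a logarithmic factor, at any horizon. For all budgets and long horizons, we determine the regret up to logarithmic factors in terms of one geometric quantity, which measures how many vectors fit in $\R^r$ when every $k$ of them must be well conditioned.

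\subsection{Related Works}

There are two natural starting points for this problem: algorithms for structured losses, and algorithms for matrix completion.

Low rank experts were introduced by Hazan, Koren, Livni and Mansour \cite{hklm}, who proved bounds of $O(r\sqrt T)$ and $\Omega(\sqrt{rT})$. Koren and Livni \cite{korenlivni} closed this gap up to a logarithmic factor. Both algorithms read entire columns. If the column space is known, the problem is an adversarial linear bandit, and one query gives regret $O(\sqrt{rT\log N})$ \cite{bck}. If it is unknown, the loss estimators of linear bandits cannot be formed.

Limited advice without structure is studied in \cite{avner,seldin,kale}. The closest work to ours concerns losses that are nearly equal across experts, which corresponds to a known one-dimensional column space. Gerchinovitz and Lattimore \cite{gl} showed that a bandit learner cannot exploit this property. Cesa-Bianchi and Shamir \cite{cbs} exploit it with side information, and Thune and Seldin \cite{thune} with a second query. Other work treats stochastic models, where the same columns are sampled repeatedly \cite{jainpal} or where features of the actions are partially observed \cite{dgj}.

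The second approach is to fill in each column and run a full information algorithm. The adaptive methods of \cite{ks,bz} read some columns entirely, which our budget forbids. Kim and Bayati \cite{kb} keep a fixed budget per column. They spend part of it on chosen rows that determine the latent coordinates of the column, and the rest on random rows that are regressed on those coordinates. Our first algorithm uses this division of the budget. Their guarantee concerns the column space and assumes independent, well conditioned columns, whereas an adversary can introduce a new direction at any time. Moreover, with $k<r$ queries a column is in general not determined even when the column space is known.

Our proofs use several other known techniques. We subtract a prediction before importance weighting, as in \cite{hk,weiluo}, and we add the regularizer of \cite{ab} to the entropy, as in \cite{zs}. Our random promotion of rows resembles online facility location \cite{meyerson}, and its analysis for approximate rank uses the determinant argument of online row sampling \cite{cmp}. Choosing the queries and the estimator together by optimization is an idea from partial monitoring \cite{ebo}.

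\subsection{Organization}
Section \ref{sec:background} sets up the problem, and Section \ref{sec:algorithms} describes the algorithms. The theorems are in Section \ref{sec:results}. Section \ref{sec:ideas} explains the main arguments, and Section \ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Background}
\label{sec:background}

\textbf{Notation} We write $[N]=\{1,\ldots,N\}$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. The loss matrix $L\in[-1,1]^{N\times T}$ has rows $L_i$ and columns $\ell_t$, and $\ell_t(S)$ is the restriction of $\ell_t$ to $S\subset[N]$. For a matrix $U$, we write $U_S$ for the submatrix of rows in $S$, $U^S$ for the submatrix of columns in $S$, and $\sigma_1(U)\ge\sigma_2(U)\ge\cdots$ for the singular values. Throughout, $N\ge2$, $1\le k\le N$ and $r,T\ge1$.

\subsection{Assumptions}

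\begin{assumption}[Limited advice]
\label{ass:protocol}
The matrix $L$ is fixed before play. In round $t$, the learner uses its past observations and its own randomness to choose an expert $I_t$ and a set $S_t\subset[N]$ with $|S_t|\le k$. It suffers $\ell_t(I_t)$ and observes only $\ell_t(S_t)$.
\end{assumption}

Some authors require $I_t\in S_t$. Our lower bounds apply to that protocol unchanged, and our upper bounds apply after reserving one query for $I_t$. The regret is
\[
\Reg(L)=\E\sum_{t=1}^T\ell_t(I_t)-\min_{i\in[N]}\sum_{t=1}^T\ell_t(i).
\]

\begin{assumption}[Approximate low rank]
\label{ass:rank}
$Q_r(L):=\sum_{j>r}\sigma_j(L)^2\le Q$.
\end{assumption}

We denote the minimax regret under these assumptions by $\MR(N,r,k,T;Q)$. For $Q=0$, which means that $L$ has rank at most $r$, we write $\MR(N,r,k,T)$. We assume no incoherence, no condition number and no distribution on the columns.

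Budgets below the rank are governed by the following quantity.

\begin{definition}[Packing coefficient]
\label{def:gamma}
For $U\in\R^{n\times r}$ with rows $u_1,\ldots,u_n$, let
\[
\kappa_k(U)=\max_{1\le|S|\le k}\tr\big((U_SU_S^\top)^{-1}\big)
=\max_{1\le|S|\le k}\ \sum_{i\in S}\dist\big(u_i,\spn\{u_j:j\in S\setminus\{i\}\}\big)^{-2},
\]
where a linearly dependent set $S$ has value $\infty$. The packing coefficient is
\[
\Gamma=\Gamma(N,r,k)=\max\Big\{\sqrt{n/\kappa_k(U)}\ :\ 1\le n\le N,\ U\in\R^{n\times r},\ \max_i\|u_i\|\le1\Big\}.
\]
\end{definition}

Since $\kappa_k(U)\ge\min\{n,k\}$, we have $1\le\Gamma\le\sqrt{N/k}$. For $k=1$, any $N$ unit vectors give $\Gamma=\sqrt N$. For $k>r$, finiteness of $\kappa_k(U)$ forces $n\le r$, so $\Gamma=1$.

\section{Algorithms}
\label{sec:algorithms}

Both algorithms pass unbiased loss estimates to a full information forecaster. The estimates are unbiased for every $L$. Low rank is used only to reduce their variance.

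\Anch{} (Algorithm \ref{alg:anchored}) is for budgets above the rank. It keeps a set $A$ of at most $8D$ \emph{anchors}, which are queried in every round, and spends the other $g=k-8D$ queries at random. Each expert $i\notin A$ runs a \emph{trial}. This is an online linear regression of $\ell_t(i)$ on $\ell_t(A^{(i)})$, where $A^{(i)}$ is the anchor set at the time the trial began. When a trial fails, \Start{} (Algorithm \ref{alg:start}) either begins a new one or, with a small probability, makes the expert an anchor.

\begin{algorithm}[h]
\caption{\Anch}
\label{alg:anchored}
\begin{algorithmic}[1]
\Require An integer $D\le k/9$; a forecaster; a type of trial
\State $g\gets k-8D$, $A\gets\emptyset$, $\rho\gets D/N$; call $\Start(i)$ for $i=1,\ldots,N$
\For{$t=1,\ldots,T$}
\State Get a distribution $p_t$ from the forecaster and play $I_t\sim p_t$
\State $q_t(i)\gets\min\{1,\frac g2(p_t(i)+\frac1N)\}$ for all $i$
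\State Draw $J_t\subset[N]$ with $|J_t|\le g$ and $\Pr[i\in J_t]=q_t(i)$, and query $A\cup J_t$ \label{line:sample}
\State For $i\in A$, $\mu_t(i)\gets\ell_t(i)$
\State For $i\notin A$, $\mu_t(i)\gets$ the prediction of the trial of $i$ at $\ell_t(A^{(i)})$, clipped to $[-1,1]$
\State Give the forecaster $\hat\ell_t(i)=\mu_t(i)+(\ell_t(i)-\mu_t(i))\one[i\in J_t]/q_t(i)$
\State Update the trials of the experts in $J_t\setminus A$
\State Call $\Start(i)$, one at a time, for each $i$ whose trial has failed
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\Start(i)$: begin a trial or promote an expert}
\label{alg:start}
\begin{algorithmic}[1]
\State Flip a fresh coin that lands heads with probability $\rho$
\If{tails}
\State $A^{(i)}\gets A$, and begin a trial for $i$ with no stored data
\ElsIf{$|A|<8D$}
\State $A\gets A\cup\{i\}$
\Else \Comment{a new phase begins}
\State Abandon all trials and all pending calls to \Start
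\State $A\gets\emptyset$, $\rho\gets\rho/2$; call $\Start(j)$ for $j=1,\ldots,N$
\EndIf
\end{algorithmic}
\end{algorithm}

Since $\sum_iq_t(i)\le g$, Line \ref{line:sample} can be carried out by systematic sampling \cite{madow}. We use two versions of the algorithm.

\paragraph{Exact version} Here $D=r$. A trial stores the pair $(\ell_t(A^{(i)}),\ell_t(i))$ whenever $i\in J_t$ and $\mu_t(i)\ne\ell_t(i)$. It predicts with any linear function that fits its stored pairs exactly, and it fails when no such function exists. The forecaster is follow-the-regularized-leader (FTRL) with
\begin{equation}
\label{eq:psi}
\psi(p)=\frac1\eta\sum_ip(i)\log p(i)-\frac2\gamma\sum_i\sqrt{p(i)},\qquad
\eta=\sqrt{\frac{\log N}{T}},\quad\gamma=\frac{g}{4\sqrt M},
\end{equation}
where $M=45Nr$.

\paragraph{Robust version} Here $D=\lceil6r\log T\rceil$. Let $\pi=g/(2N)$, and note that $\pi\le q_t(i)$. If $i\in J_t$, round $t$ is declared a \emph{training round} for $i$ with probability $\pi/q_t(i)$. Given the past, each round is thus a training round for $i$ with probability exactly $\pi$. A trial runs the Vovk--Azoury--Warmuth regression (Theorem \ref{thm:vaw}) with $\lambda=1/T$ and stores only its training rounds. It fails when the sum of $(\mu_t(i)-\ell_t(i))^2$ over these rounds reaches
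\[
B=4+16D\log(1+T^2).
\]
The forecaster is \Ada{} (Theorem \ref{thm:ada}). This version does not need to know $Q$.

\paragraph{Arbitrary budgets} When $k\le r$ there is no room for a spanning set of anchors and a random query. We replace anchors by a more general kind of estimator.

\begin{definition}[Design]
\label{def:design}
Let $\Lambda=8\Gamma(1+\log N)$. Let $V\subset\R^N$ be a subspace, let $w$ be a probability vector with positive rational entries, and let $W=\diag(\sqrt{w_1},\ldots,\sqrt{w_N})$. A \emph{design} for $(V,w)$ is a random $N\times N$ matrix $H$ taking finitely many values, each with at most $k$ nonzero columns, such that
\[
\E H=W,\qquad\|H\|_F^2\le N\Lambda^2,\qquad\E\|Hy\|^2\le\Lambda^2\|y\|_\infty^2\ \text{ for all }y\in V.
\]
\end{definition}

The vector $W^{-1}H\ell_t$ is an unbiased estimate of $\ell_t$ that uses $k$ queries. Lemma \ref{lem:design} shows that a design exists whenever $\dim V\le r$. \Des{} (Algorithm \ref{alg:designed}) learns which subspace to use from a finite family $\mathcal V$. This family consists of the column spaces of all $N\times\min\{r,N\}$ matrices with entries in $N^{-2}\mathbb Z\cap[-1,1]$.

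\begin{algorithm}[h]
\caption{\Des{} (for $k\ge2$)}
\label{alg:designed}
\begin{algorithmic}[1]
\For{$t=1,\ldots,T$}
\State Get $p_t$ from a copy of \Ada{} over $[N]$, and $\alpha_t$ from a copy over $\mathcal V$; play $I_t\sim p_t$
\State Let $w$ be the probability vector with $w_i\propto\lfloor Np_t(i)\rfloor+1$
\State For each $V\in\mathcal V$, take a design $H_V$ for $(V,w)$ and let $K_{t,V}=\E[H_V^\top H_V]$
\If{a fair coin lands heads}
\State Draw $V\sim\alpha_t$ and a value $H$ of $H_V$; query the indices of the nonzero columns of $H$
\State $\hat\ell_t\gets2W^{-1}H\ell_t$ and $\phi_t\gets0$
\Else
\State Query two independent uniformly random experts $i,j$
\State $\hat\ell_t\gets0$ and $\phi_t(V)\gets2N^2K_{t,V}(i,j)\,\ell_t(i)\ell_t(j)$ for all $V\in\mathcal V$
\EndIf
\State Give $\hat\ell_t$ to the first copy and $\phi_t$ to the second
\EndFor
\end{algorithmic}
\end{algorithm}

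\paragraph{Practical Considerations} Apart from the forecaster's step, \Anch{} maintains at most $N$ linear regressions in dimension at most $8D$, so it is efficient. Its exact version tests real numbers for equality, and noisy data call for the robust version. \Des{} takes exponential time. Its purpose is to identify the minimax rate.

\section{Theoretical Results}
\label{sec:results}

\paragraph{Baseline} For every loss matrix, of any rank, one can achieve
\begin{equation}
\label{eq:baseline}
\Reg(L)\le\min\big\{2T,\ 2\sqrt{T\log N}+16\sqrt{NT/k}\big\}.
\end{equation}
This is the rate of \cite{seldin}, up to the placement of the logarithm. We derive this form after Lemma \ref{lem:master}.

\subsection{Budgets above the rank}

\begin{theorem}[Exact rank]
\label{thm:exact}
Suppose $L$ has rank at most $r$. If $k\ge9r$, the exact version of \Anch{} satisfies
\[
\Reg(L)\le2\sqrt{T\log N}+\frac{108\,N\sqrt r}{k-8r}.
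\]
For every $k>r$, a variant with deterministic promotion satisfies $\Reg(L)\le2\sqrt{T\log N}+23Nr/(k-r)$.
\end{theorem}

The next theorem holds for every matrix. In the unstructured rate, it replaces $NT$ by the squared Frobenius norm that remains after the top $r$ singular directions are removed.

\begin{theorem}[Approximate rank]
\label{thm:robust}
Suppose $T\ge2$ and $k\ge9\lceil6r\log T\rceil$. For every $L\in[-1,1]^{N\times T}$, the robust version of \Anch{} satisfies
\[
\Reg(L)\le C\sqrt{\log N}\left(\sqrt T+\sqrt{\frac{Q_r(L)}{k}}+\frac{N\sqrt r}{k}\log(NT)\right).
\]
\end{theorem}

All three terms are necessary.

\begin{theorem}[Lower bound]
\label{thm:lower}
For all $N,r,k,T$ and $Q\ge0$,
\[
\MR(N,r,k,T;Q)\ge c\min\left\{T,\ \sqrt{T\min\{r,\log N\}}+\min\Big\{\sqrt{\tfrac{NT}{k}},\ \sqrt{\tfrac Qk}+\tfrac{N\sqrt r}{k}\Big\}\right\}.
\]
\end{theorem}

\paragraph{Comparison with the baseline} For $\log N\le r\le k/9$, Equation \eqref{eq:baseline} and Theorems \ref{thm:exact} and \ref{thm:lower} give the minimax regret up to absolute constants, at every horizon:
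\[
\MR(N,r,k,T)=\Theta\left(\min\left\{T,\ \sqrt{T\log N}+\sqrt{\frac Nk\min\Big\{T,\frac{Nr}{k}\Big\}}\right\}\right).
\]
The change occurs at $T=Nr/k$, when the number of queries equals the number of entries in an $N\times r$ factor of $L$. For $r<\log N$, the only remaining gap is between $\sqrt{rT}$ and $\sqrt{T\log N}$ in the first term. Likewise, under the budget of Theorem \ref{thm:robust}, Theorem \ref{thm:lower} is tight up to logarithmic factors for every $Q$.

\subsection{Arbitrary budgets}

\begin{theorem}[Characterization]
\label{thm:char}
For all $N,r,k,T$, with $\Gamma=\Gamma(N,r,k)$,
\[
\frac{c\,\min\{T,\ \Gamma\sqrt T\}}{\sqrt{\log(NT)}}\ \le\ \MR(N,r,k,T)\ \le\ C\,\Gamma\,(\log N)^{3/2}\sqrt{T+N^7}.
\]
\end{theorem}

For $T\ge N^7$, the minimax regret is therefore $\Gamma\sqrt T$ up to logarithmic factors, with no hidden dependence on $r$ or $k$. We already know $\Gamma$ for $k=1$ and for $k>r$. In the remaining cases we have the following estimates.

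\begin{proposition}[Size of the packing coefficient]
\label{prop:gamma}
For $2\le k\le r$, let $a=\frac{k-1}{r-k+1}$ and $b=\frac{\lfloor k/2\rfloor}{r-\lceil k/2\rceil}$. Then
\[
c\,(N/k)^{1/2-a}\ \le\ \Gamma(N,r,k)\ \le\ 8k^{5/2}\max\big\{1,(N/k)^{1/2-b}\big\}.
\]
\end{proposition}

This has three consequences.
\begin{enumerate}
\item For $k=2$ we have $a=b=1/(r-1)$. Up to logarithmic factors, the minimax regret for $T\ge N^7$ is $\sqrt T$ when $r\le3$, and $N^{1/2-1/(r-1)}\sqrt T$ when $r\ge3$.
\item If $\max\{2,2r/3\}\le k\le r$, then $b\ge1/2$, and $\Gamma$ is bounded independently of $N$. If $k<r/3+1$, then $a<1/2$, and $\Gamma$ grows as a power of $N$.
\item If $k\le r/(1+\log N)$, then $a\le1/\log N$, so $\Gamma\ge c\sqrt{N/k}$. The baseline \eqref{eq:baseline} is then optimal up to logarithmic factors at every horizon.
\end{enumerate}

\section{Ideas of the Proof}
\label{sec:ideas}

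In \Anch{}, importance weighting adds variance only where a prediction is wrong. We show that $M$ observed mistakes cost $O(\sqrt{NM}/g)$ regret. A trial makes at most $r$ observed mistakes, so it remains to count trials. The direct rule promotes each expert that is found to lie outside the span of the anchors, and then restarts all regressions, because their stored data lack the new coordinate. This allows about $Nr$ trials, and the resulting bound loses a factor of $\sqrt r$.

Random promotion needs only $O(N)$ trials. If the entire row $L_i$, including its future entries, lies in the span of the anchor rows, then the trial of $i$ never fails. The learner cannot test this condition, but it does not have to. Each time an expert violating it is started, the span grows with probability $r/N$. The span can grow only $r$ times, so there are about $N$ such starts, and about $2r$ promotions in total.

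Below the rank, the learner must use sets of $k$ experts whose losses are nearly dependent. If the latent factors are Gaussian, then $\tr((U_SU_S^\top)^{-1})$ bounds, up to a constant, the total information that a query $S$ gives about the scales of the rows. Making one row slightly better than the others gives the lower bound.

For the upper bound, one might try to write each row as a sparse combination of other rows and recurse, but the coefficients can multiply along the recursion. We argue by duality instead. If no good design exists, there is a matrix with large nuclear norm all of whose $k$-column submatrices are small relative to the covariance of the losses. Restricted invertibility extracts many well conditioned columns from this matrix. The corresponding experts form a better packing than Definition \ref{def:gamma} allows.

\section{Conclusion}
\label{sec:conclusion}

We showed that a query budget proportional to the rank reduces the cost of limited advice to an additive $\Theta(N\sqrt r/k)$, and we characterized the regret at long horizons for every budget. Some questions remain. For $3\le k<2r/3$ we only bound the exponent of $N$ in $\Gamma$, which is now a purely geometric problem. For $r/(1+\log N)<k<9r$, our bounds need not match when $T<N^7$. We also do not know whether the rate of Theorem \ref{thm:char} can be attained efficiently below the rank, and we have not treated adaptive adversaries.

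\appendix

\section{Main Proofs}

Sections \ref{sec:master} and \ref{sec:count} analyze \Anch{}, and Section \ref{sec:design} constructs designs. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:helpful} contains a determinant lemma and the proof of Proposition \ref{prop:gamma}. The published results that we use are stated in Section \ref{sec:standard}.

\subsection{From predictions to regret}
\label{sec:master}

Let $\delta_t=\ell_t-\mu_t$. An \emph{observed mistake} is a pair $(t,i)$ with $i\in J_t$ and $\delta_t(i)\ne0$.

\begin{lemma}
\label{lem:master}
Let $1\le g\le N$, and form $q_t$, $J_t$ and $\hat\ell_t$ as in Algorithm \ref{alg:anchored}. Suppose $\mu_t\in[-1,1]^N$ is determined by $L$ and the history before round $t$.
\begin{enumerate}
\item If $M\ge N$ bounds the expected number of observed mistakes, then FTRL with \eqref{eq:psi} has regret at most $2\sqrt{T\log N}+16\sqrt{NM}/g$.
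\item If $\E\sum_t\|\delta_t\|^2\le\mathcal E$, then \Ada{} has regret at most $2\sqrt{(T+2\mathcal E/g)\log N}+C(N/g)\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat\ell_t=\ell_t+\xi_t$, where $\xi_t(i)=\delta_t(i)(\one[i\in J_t]/q_t(i)-1)$. Let $\E_t$ denote expectation given the history. Then $\E_t\xi_t=0$, so
\[
\Reg(L)=\E\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(i^*)\big)
\]
for a best expert $i^*$. Fix $(t,i)$ and drop the indices. If $q=1$, then $\xi=0$. Otherwise $q=\frac g2(p+\frac1N)$, and
\begin{equation}
\label{eq:xi}
|\xi|\le\frac2q,\qquad\E_t\xi^2\le\frac{\delta^2}{q},\qquad\frac pq\le\frac2g,\qquad\frac{\sqrt p}{q}\le\frac{\sqrt N}{g},\qquad\frac{p^{3/2}}{q^2}\le\frac{4\sqrt N}{g^2}.
\end{equation}

For Item 1 we may assume $\eta\le1$, since otherwise the bound exceeds $2T$. We apply Theorem \ref{thm:ftrl}. The range of $\psi$ on the simplex is at most $(\log N)/\eta+2\sqrt N/\gamma$. In each coordinate of the stability term, we pair $\ell$ with the Bregman divergence of the entropy and $\xi$ with that of the square root:
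\begin{align*}
\max_{x\ge0}\Big\{(p-x)\ell-\frac1\eta\Big(x\log\frac xp-x+p\Big)\Big\}&=\frac p\eta\big(e^{-\eta\ell}-1+\eta\ell\big)\le\eta p,\\
\max_{x\ge0}\Big\{(p-x)\xi-\frac{(\sqrt x-\sqrt p)^2}{\gamma\sqrt p}\Big\}&\le\frac{\gamma p^{3/2}\xi^2}{1+\gamma\sqrt p\,\xi}\le2\gamma p^{3/2}\xi^2.
\end{align*}
The second line maximizes a concave quadratic in $\sqrt x$. It uses $|\gamma\sqrt p\,\xi|\le2\gamma\sqrt N/g\le1/2$, which holds because $M\ge N$. By \eqref{eq:xi} and $\delta^2\le4$,
\[
\E_t\big[2\gamma p^{3/2}\xi^2\big]\le\frac{32\gamma\sqrt N}{g^2}\,q\,\one[\delta\ne0].
\]
The sum of $q\,\one[\delta\ne0]$ over $(t,i)$ has expectation at most $M$. Hence
\[
\Reg(L)\le\frac{\log N}{\eta}+\eta T+\frac{2\sqrt N}{\gamma}+\frac{32\gamma\sqrt NM}{g^2}=2\sqrt{T\log N}+\frac{16\sqrt{NM}}{g}.
\]

For Item 2, \eqref{eq:xi} gives $\E_t\sum_ip_t(i)\hat\ell_t(i)^2\le1+2\|\delta_t\|^2/g$ and $\|\hat\ell_t\|_\infty\le1+4N/g$. The claim follows from Theorem \ref{thm:ada} and Jensen's inequality.
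\end{proof}

Equation \eqref{eq:baseline} is trivial when $kT<N$. Otherwise it follows from Item 1 with no anchors, $\mu_t=0$, $g=k$ and $M=kT$.

\subsection{Counting trials}
\label{sec:count}

Consider a relation ``$A$ covers $i$'' between sets of experts and experts. We require that it depends only on $L$, and that it is preserved when $A$ grows. A \emph{chain} is a sequence of distinct experts in which no member is covered by the set of its predecessors. We call a trial, or a call to \Start, \emph{covered} if the anchor set at its beginning covers its expert.

\begin{lemma}
\label{lem:count}
Suppose every chain has length at most $D$. Suppose also that for each phase, given that the phase begins, the expected number of its covered trials that fail is at most $X$. Then the expected total number of trials is at most $45(N+2X)$.
\end{lemma}

\begin{proof}
Number the phases from $0$, so that phase $j$ uses $\rho_j=2^{-j}D/N$. Let $P_j$ be the probability that phase $j$ begins. Let $n_j$ be the number of calls to \Start{} in this phase, and let $n_j'$ be the number that are not covered. Both are at most $N(T+1)$.

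Whether a call occurs, and whether it is covered, is determined before its coin is flipped. So $\rho_j\E n_j$ is the expected number of heads in phase $j$, and $\rho_j\E n_j'$ is the expected number of heads at uncovered calls. A phase has at most $8D+1$ heads, with equality if the next phase begins. The experts that get heads at uncovered calls form a chain, because the earlier ones belong to $A$. Therefore
\[
8DP_{j+1}\le\rho_j\E n_j\le9DP_j,\qquad\rho_j\E n_j'\le DP_j.
\]
Every call after the first $N$ of a phase follows the failure of a trial of that phase. Hence $\E n_j\le(N+X)P_j+\E n_j'$. Combining these inequalities,
\[
8P_{j+1}\le\big(2+2^{-j}X/N\big)P_j.
\]
Let $j_0\ge0$ be the least integer with $2^{j_0}\ge X/N$, so that $2^{j_0}\le1+2X/N$. For $j\ge j_0$ we have $P_{j+1}\le\frac38P_j$. Thus
\[
\sum_j\E n_j\le9N\sum_j2^jP_j\le9N\,2^{j_0}\Big(1+\sum_{s\ge0}(3/4)^s\Big)\le45(N+2X).\qedhere
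\]
\end{proof}

\subsection{Existence of designs}
\label{sec:design}

Let $w$, $W$ and $\Lambda$ be as in Definition \ref{def:design}. We first treat a fixed second moment matrix.

\begin{lemma}
\label{lem:dual}
Let $\Sigma=UU^\top$, where $U\in\R^{N\times r}$ has rows of norm at most $1$, and let $\tilde\Sigma=\Sigma+I/N$. Let $\mathcal B$ be the set of $N\times N$ matrices $H$ with at most $k$ nonzero columns and $\tr(H\tilde\Sigma H^\top)\le1$. Then $W\in\Lambda\conv\mathcal B$.
\end{lemma}

\begin{proof}
The set $\mathcal B$ is compact. By Cauchy--Schwarz, its support function is
\[
\max_{H\in\mathcal B}\langle F,H\rangle=\max_{1\le|S|\le k}\big\|F^S(\tilde\Sigma_{SS})^{-1/2}\big\|_F,
\]
where $\tilde\Sigma_{SS}$ is the principal submatrix on $S$. By the separation theorem, it suffices to show that $\langle F,W\rangle\le\Lambda$ for every $F\in\R^{N\times N}$ satisfying
\begin{equation}
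\label{eq:dual}
\tr\big((F^S)^\top F^S(\tilde\Sigma_{SS})^{-1}\big)\le1\qquad\text{whenever }1\le|S|\le k.
\end{equation}
Let $f_i$ be the columns of $F$, and let $s_n=\sigma_n(FW)$. Since $\langle F,W\rangle=\tr(FW)\le\sum_ns_n$, it is enough to prove that $s_n\le8\Gamma/n$ for all $n$.

For singletons, \eqref{eq:dual} gives $\|f_i\|^2\le2$. So $s_1\le\|FW\|_F\le\sqrt2$, which settles $n\le3$.

Now let $n\ge4$ and $s_n>0$. Write $w_i=m_i/m$ with positive integers $m_i$ that sum to $m$. Let the rows of $P\in\R^{n\times N}$ be the top $n$ left singular vectors of $FW$, and set
\[
v_i=m^{-1/2}\diag(s_1,\ldots,s_n)^{-1}Pf_i.
\]
Then $\sum_im_iv_iv_i^\top=I_n$. We apply Theorem \ref{thm:ri} to the list that contains each $v_i$ with multiplicity $m_i$. The selected vectors are linearly independent, so they come from distinct experts. This gives a set $J\subset[N]$ of size $n'=\lfloor n/4\rfloor\ge n/7$ such that, for all $x\in\R^J$,
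\[
\frac{n}{4m}\|x\|^2\le\Big\|\sum_{i\in J}x_iv_i\Big\|^2\le\frac{\|F^Jx\|^2}{ms_n^2}.
\]
In particular, $(F^S)^\top F^S\succeq(ns_n^2/4)I$ for every $S\subset J$.

By Definition \ref{def:gamma}, $\kappa_k(U_J)\ge n'/\Gamma^2$. So some $S\subset J$ with $|S|\le k$ has $\tr((\Sigma_{SS})^{-1})\ge n'/\Gamma^2$, where the trace may be infinite. We claim that $\tr((\tilde\Sigma_{SS})^{-1})\ge n'/(2\Gamma^2)$. If all eigenvalues of $\Sigma_{SS}$ are at least $1/N$, adding $I/N$ at most doubles them. Otherwise a single eigenvalue contributes at least $N/2\ge n'/(2\Gamma^2)$. Now \eqref{eq:dual} gives
\[
1\ge\frac{ns_n^2}{4}\cdot\frac{n}{14\Gamma^2},
\]
so $s_n\le\sqrt{56}\,\Gamma/n\le8\Gamma/n$.
\end{proof}

\begin{lemma}
\label{lem:design}
If $\dim V\le r$, a design for $(V,w)$ exists.
\end{lemma}

\begin{proof}
Consider the finitely valued random matrices $H$ with at most $k$ nonzero columns, $\|H\|_F^2\le N\Lambda^2$ and $\E H=W$. Let $\mathcal K$ be the set of their second moments $\E[H^\top H]$. This set is the slice at $W$ of the convex hull of a compact set of pairs $(H,H^\top H)$, so it is compact and convex. Let $\mathcal C=\conv\{yy^\top:y\in V,\ \|y\|_\infty\le1\}$.

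Each $\Sigma\in\mathcal C$ is positive semidefinite, with rank at most $r$ and diagonal at most $1$. So it has the form required by Lemma \ref{lem:dual}. That lemma writes $W=\E H$, where $H$ always satisfies
\[
\tr(H\Sigma H^\top)+\|H\|_F^2/N\le\Lambda^2.
\]
Hence $\mathcal K$ is nonempty, and $\min_{K\in\mathcal K}\langle K,\Sigma\rangle\le\Lambda^2$ for every $\Sigma\in\mathcal C$. By the minimax theorem, one $K\in\mathcal K$ satisfies $\langle K,\Sigma\rangle\le\Lambda^2$ for all $\Sigma\in\mathcal C$. A random matrix with this second moment is a design.
\end{proof}

\subsection{Proof of the upper bounds}
\label{sec:upper}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
When a trial stores a pair, its current linear function fits all earlier stored pairs and does not fit the new one. The stored pairs are therefore linearly independent. They are columns of the submatrix of $L$ with rows $A^{(i)}\cup\{i\}$, so there are at most $r$ of them. Thus each trial makes at most $r$ observed mistakes. Anchors make none.

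Say that $A$ covers $i$ if $L_i\in\spn\{L_j:j\in A\}$. Chains have length at most $r$, and a covered trial never fails. By Lemma \ref{lem:count} with $X=0$, the expected number of observed mistakes is at most $M=45Nr$. The first claim follows from Lemma \ref{lem:master}, since $16\sqrt{45}\le108$.

For the variant, take $g=k-r$ and $M=2Nr^2$, and do not use \Start. Begin with $A=\emptyset$ and a trial for every expert. After a round in which some trial fails, add one failed expert to $A$, and begin new trials with $A^{(i)}=A$ for all $i\notin A$. Each promoted row lies outside the span of the previous anchors, so there are at most $r$ promotions. Hence the budget is respected, and there are at most $(r+1)N$ trials and at most $M$ observed mistakes. Lemma \ref{lem:master} gives the claim, since $16\sqrt2\le23$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Let $Q=Q_r(L)$. Let $Z_i$ be the component of $L_i$ orthogonal to the top $r$ right singular vectors of $L$, and let $\tau_i^2=1+\|Z_i\|^2$. Then $1\le\tau_i^2\le2T$ and $\sum_i\tau_i^2=N+Q$. Put $x_i=L_i/\tau_i$, and say that $A$ covers $i$ if
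\begin{equation}
\label{eq:cover}
\min_{\beta\in\R^A}\Big\|x_i-\sum_{j\in A}\beta_jx_j\Big\|^2+4\|\beta\|^2\le4.
\end{equation}
This relation is preserved when $A$ grows. By Lemma \ref{lem:chain}, chains have length at most $D$.

Fix a phase and an expert $i$, and condition on the history up to the beginning of the first covered trial of $i$ in this phase. Take the minimizer $\beta$ in \eqref{eq:cover} for the anchor set $A$ at that time, and set $\theta_j=\beta_j\tau_i/\tau_j$. The residuals $\zeta_t=\ell_t(i)-\langle\theta,\ell_t(A)\rangle$ and the coefficients satisfy
\[
\sum_{t=1}^T\zeta_t^2\le4\tau_i^2,\qquad\|\theta\|^2\le\tau_i^2\le2T.
\]
Anchors are not removed during a phase. So $\theta$, padded with zeros, is a valid comparator for this trial and for all later trials of $i$ in the phase.

Clipping cannot increase the error. By Theorem \ref{thm:vaw}, the training error of each such trial therefore exceeds the sum of $\zeta_t^2$ over its training rounds by at most $2+8D\log(1+T^2)=B/2$. If the trial fails, that sum is at least $B/2$. The trials occupy disjoint rounds, and each future round is a training round for $i$ with probability $\pi$. So the expected number that fail is at most $8\pi\tau_i^2/B$. Summing over $i$, Lemma \ref{lem:count} applies with $X=8\pi(N+Q)/B$.

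Every trial, covered or not, has training error at most $B+4\le2B$. Also, $\delta_t(i)$ is determined before it is decided whether $t$ is a training round, and it vanishes on anchors. Hence
\[
\pi\,\E\sum_t\|\delta_t\|^2=\E[\text{total training error}]\le90B(N+2X).
\]
Since $g\ge k/9$, $k\le N$ and $B\le Cr\log^2T$, this gives
\[
\E\sum_t\|\delta_t\|^2\le\frac{90BN}{\pi}+1440(N+Q)\le C\Big(Q+\frac{N^2r\log^2T}{k}\Big).
\]
Item 2 of Lemma \ref{lem:master} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:char}]
For $k=1$ we have $\Gamma=\sqrt N$, and \eqref{eq:baseline} suffices. For $k\ge2$ we run \Des. Note that $\log|\mathcal V|\le N^2\log(2N^2+1)\le2N^3$.

We first find a good subspace in $\mathcal V$. Let $O$ be an $N\times\min\{r,N\}$ matrix with orthonormal columns whose span contains every $\ell_t$. Rounding its entries to the grid gives $O'$ with $\|O-O'\|_F\le1/N$. Let $V^*\in\mathcal V$ be the column space of $O'$. The vector $y_t=O'O^\top\ell_t\in V^*$ satisfies $\|\ell_t-y_t\|\le N^{-1/2}$, and so $\|y_t\|_\infty\le2$. For every design $H$ for $V^*$,
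\[
\E\|H\ell_t\|^2\le2\E\|Hy_t\|^2+2N\Lambda^2\|\ell_t-y_t\|^2\le10\Lambda^2.
\]
That is, $\ell_t^\top K_{t,V^*}\ell_t\le10\Lambda^2$ in every round.

Next we consider the copy of \Ada{} over $\mathcal V$. Since $\|K_{t,V}\|_F\le\tr K_{t,V}\le N\Lambda^2$, we have
\[
\E_t\phi_t(V)=\ell_t^\top K_{t,V}\ell_t,\qquad|\phi_t(V)|\le2N^3\Lambda^2,\qquad\E_t\phi_t(V)^2\le2N^2\|K_{t,V}\|_F^2\le2N^4\Lambda^4.
\]
Theorem \ref{thm:ada} with comparator $V^*$ and Jensen's inequality give
\[
\E\sum_t\sum_V\alpha_t(V)\,\ell_t^\top K_{t,V}\ell_t\le10\Lambda^2T+4\Lambda^2\sqrt{N^7T}+C\Lambda^2N^6\le C\Lambda^2(T+N^7).
\]

Finally we consider the copy over $[N]$. The normalizing constant of $w$ is at most $2N$, so $w_i\ge\max\{p_t(i),1/N\}/2$. Therefore $\E_t\hat\ell_t=\ell_t$, $\|\hat\ell_t\|_\infty\le3\Lambda N^{3/2}$, and
\[
\E_t\sum_ip_t(i)\hat\ell_t(i)^2\le2\E_t\|W\hat\ell_t\|^2=4\sum_V\alpha_t(V)\,\ell_t^\top K_{t,V}\ell_t.
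\]
A second use of Theorem \ref{thm:ada} gives $\Reg(L)\le C\Lambda\sqrt{(T+N^7)\log N}$.
\end{proof}

\subsection{Proof of the lower bounds}
\label{sec:lower}

To bound $\MR$ from below, it suffices to bound the expected regret of every learner on a random admissible matrix. Appending zero columns shows that $\MR$ is nondecreasing in $T$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We prove three bounds, whose average gives the theorem.

\emph{Step 1: $\MR\ge c\sqrt{T\min\{r,\log N,T\}}$.} This is the full information bound of \cite{hklm}. Let $h=\min\{r,\lfloor\log_2N\rfloor,T\}$, and form $h$ blocks of $\lfloor T/h\rfloor$ rounds. Index $2^h$ experts by $x\in\{\pm1\}^h$, and give the others zero loss. In round $t$ of block $j$, expert $x$ has loss $\varepsilon_tx_j$, where the $\varepsilon_t$ are independent uniform signs. The rank is at most $h$, and the learner has expected loss zero. By Khintchine's inequality, the best expert has expected loss at most $-h\sqrt{\lfloor T/h\rfloor/2}\le-\sqrt{hT}/2$.

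\emph{Step 2: $\MR\ge c\min\{T,\sqrt{NT/k},N\sqrt r/k\}$.} If $N\le100k$, this follows from Step 1, so assume $N>100k$. Say that $i$ is \emph{touched} in round $t$ if $i\in S_t\cup\{I_t\}$. At most $2k$ experts are touched per round.

First take the horizon $T'=\min\{T,\lfloor N/(8k)\rfloor\}$. Give a uniformly random expert $i$ loss $-1$ in every round, and give the others loss zero. Until $i$ is touched, the learner behaves as it does on the zero matrix, where it touches at most $N/4$ experts in total. So the regret is at least $3T'/4\ge c\min\{T,N/k\}$. This proves the step when $r<64$ or $T<2N/k$.

Otherwise we may assume that $r\ge64$ is even. Set
\[
n=\Big\lfloor\min\Big\{\frac r4,\frac{8kT}{N}\Big\}\Big\rfloor,\qquad T'=\Big\lfloor\frac{nN}{8k}\Big\rfloor,\qquad s=\Big\lceil\frac{r}{16\sqrt n}\Big\rceil.
\]
Then $n\ge16$ and $2n\le T'\le T$. Since $r/(16\sqrt n)\ge\sqrt r/8\ge1$, we also have $s\le r/(8\sqrt n)$.

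Under $\mathbb P_0$, the rows of $U\in\{\pm1\}^{N\times r}$ are independent and uniform among the vectors with exactly $r/2$ negative entries. Under $\mathbb P_i$, row $i$ instead has $r/2+s$ negative entries. In both cases, $\ell_1,\ldots,\ell_{T'}$ are independent uniformly chosen columns of $U$, so the rank is at most $r$. The column index in round $t$ is independent of $(U,I_t)$. Hence the expected regret against expert $i$ under $\mathbb P_i$ is
\begin{equation}
\label{eq:urn}
\frac{2s}{r}\,\E_i\,\#\{t\le T':I_t\ne i\}.
\end{equation}

Let $G_i$ be the event that $i$ is touched in at most $n$ rounds. By Markov's inequality, the average of $\mathbb P_0(G_i)$ over $i$ is at least $1-2kT'/(nN)\ge3/4$.

To compare $\mathbb P_i(G_i)$ with $\mathbb P_0(G_i)$, generate row $i$ lazily. Each time a new coordinate of that row is queried, draw its value from an urn without replacement. The event $G_i$ is determined by the first $n$ draws and by independent randomness common to both measures. After $j<n\le r/4$ draws, the probability of a negative entry under $\mathbb P_0$ lies in $[1/3,2/3]$. Under $\mathbb P_i$ it is larger by $s/(r-j)\le1/(6\sqrt n)$. Bounding KL divergence by $\chi^2$ divergence, each draw contributes at most $\frac{1}{36n}\cdot\frac92=\frac1{8n}$. Pinsker's inequality gives $\mathbb P_i(G_i)\ge\mathbb P_0(G_i)-1/4$.

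So some $i$ has $\mathbb P_i(G_i)\ge1/2$. On $G_i$, the learner plays another expert in at least $T'/2$ rounds. Thus \eqref{eq:urn} is at least $T'/(32\sqrt n)\ge cN\sqrt n/k$, which proves the step.

\emph{Step 3: $\MR\ge c\min\{T,\sqrt{NT/k},\sqrt{Q/k}\}$.} If $Q<N^2/k$, then $\sqrt{Q/k}<N/k$ and Step 2 applies. Otherwise let $T'=\min\{T,\lfloor Q/N\rfloor\}\ge1$. Every loss matrix supported on its first $T'$ columns satisfies Assumption \ref{ass:rank}. Step 2, with horizon $T'$ and rank parameter $T'$, gives regret at least $c\min\{T',\sqrt{NT'/k}\}$. Either $T'=T$, or $T'\ge Q/(2N)\ge\frac12\sqrt{Q/k}$. In both cases the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:char}]
Let $U\in\R^{n\times r}$ attain the maximum in Definition \ref{def:gamma}, and let $\kappa=\kappa_k(U)=n/\Gamma^2$. If $n\le2$, then $\Gamma\le\sqrt2$ and Step 1 above suffices. So assume $n\ge3$.

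\emph{Equalizing the means.} Rescale the rows to unit length, which does not increase $\kappa_k$. A standard Gaussian has absolute value in $[1/2,2]$ with probability greater than $1/2$. So there is a vector $\theta\in\R^r$ for which $J=\{i:|\langle u_i,\theta\rangle|\in[1/2,2]\}$ has size $n'\ge n/2$, and in particular $n'\ge2$. For $i\in J$, replace $u_i$ by $-u_i/\langle u_i,\theta\rangle$. Now
\[
\langle u_i,\theta\rangle=-1,\qquad\|u_i\|\le2,\qquad\kappa_k(U_J)\le4\kappa.
\]

We first allow unbounded losses, extending the learner arbitrarily to such observations. Let $v_t\sim\mathcal N(\theta,I_r)$ independently. Under $\mathbb P_0$, expert $i\in J$ has loss $y_t(i)=\langle u_i,v_t\rangle$, and the other $N-n'$ experts have loss zero. For $i\in J$, the measure $\mathbb P_i$ multiplies row $i$ by $1+\Delta$, where
\[
\Delta=\min\{1,\ \Gamma/(22\sqrt T)\}.
\]
All these matrices have rank at most $r$. Under $\mathbb P_i$, the mean loss of expert $i$ is smaller than that of every other expert by at least $\Delta$.

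\emph{Information in one query.} Fix a query set, let $S$ be its intersection with $J$, and let $i\in S$. Given the other queried losses, $y_t(i)$ has law $\mathcal N(\nu,d_i^2)$ under $\mathbb P_0$. Here $d_i\le2$ is the distance from $u_i$ to the span of the other rows in $S$, and $\E_0\nu^2\le\E_0y_t(i)^2\le5$. Under $\mathbb P_i$ the conditional law is $\mathcal N((1+\Delta)\nu,(1+\Delta)^2d_i^2)$. The KL divergence of the query is therefore
\[
\log(1+\Delta)+\frac{1}{2(1+\Delta)^2}-\frac12+\frac{\Delta^2\,\E_0\nu^2}{2(1+\Delta)^2d_i^2}\le\Delta^2+\frac{5\Delta^2}{2d_i^2}\le\frac{7\Delta^2}{d_i^2}.
\]
For $i\notin S$ it is zero. Since $\sum_{i\in S}d_i^{-2}\le4\kappa$, the chain rule shows that the laws of the learner's history satisfy
\[
\sum_{i\in J}\KL(\mathbb P_0\,\|\,\mathbb P_i)\le28\Delta^2\kappa T.
\]
By the inequalities of Pinsker and Jensen, their average total variation distance is at most
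\[
\sqrt{14\Delta^2\kappa T/n'}\le\sqrt{28\Delta^2T}/\Gamma\le1/4.
\]
Hence, for some $i\in J$, the expected fraction of rounds with $I_t=i$ under $\mathbb P_i$ is at most $1/n'+1/4\le3/4$. The expected regret against this expert is at least $\Delta T/4$.

\emph{Bounding the losses.} Let $y_*=\max_{t,j}|y_t(j)|$. Each entry is Gaussian, with mean at most $2$ in absolute value and standard deviation at most $4$. So for $\beta=C\sqrt{\log(NT)}$ with $C$ large enough,
\[
2T\,\E_i\big[y_*\one[y_*>\beta]\big]\le\frac1{176}\le\frac{\Delta T}{8}.
\]
Apply the argument above to the learner that is shown the losses $y_t/\beta$. On the event $y_*\le\beta$ this matrix is admissible. Its complement contributes at most $\Delta T/(8\beta)$ to the expected regret. Since $\MR\ge0$, we conclude that $\MR\ge\Delta T/(8\beta)$.
\end{proof}

\section{Helpful Lemmas}
\label{sec:helpful}

\begin{lemma}
\label{lem:chain}
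For the relation \eqref{eq:cover}, every chain has length at most $6r\log T$.
\end{lemma}

\begin{proof}
View the $x_j$ as column vectors in $\R^T$, and let $G_A=\sum_{j\in A}x_jx_j^\top$. The minimum in \eqref{eq:cover} equals $4x_i^\top(4I+G_A)^{-1}x_i$. By the matrix determinant lemma, adding an uncovered expert to $A$ more than doubles $\det(I+G_A/4)$. So if $A$ is the set of members of a chain of length $n$, this determinant is at least $2^n$.

On the other hand, $\tr G_A\le nT$. Each $x_j$ is within distance $\|Z_j\|/\tau_j\le1$ of a fixed subspace of dimension at most $r$, so the eigenvalues of $G_A$ after the first $r$ sum to at most $n$. Using concavity for the first $r$ eigenvalues and $\log(1+z)\le z$ for the rest,
\[
n\log2\le r\log\Big(1+\frac{nT}{4r}\Big)+\frac n4\le r\log T+\frac n2.
\]
The lemma follows because $\log2-1/2>1/6$.
\end{proof}

The two estimates of $\Gamma$ are real analogues of the Gilbert--Varshamov and Hamming bounds for linear codes.

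\begin{proof}[Proof of Proposition \ref{prop:gamma}]
\emph{Lower bound.} If $a\ge1/2$, the claim follows from $\Gamma\ge1$. Otherwise $s=r-k+1$ is at least $2r/3$. Draw $N$ independent uniform unit vectors in $\R^r$, and let
\[
\beta=\frac1{4e}(2eN/k)^{-2a}.
\]
Call a vector \emph{bad} if its squared distance to the span of some $k-1$ others is at most $\beta s/r$. There are at most $(2eN/k)^{k-1}$ choices of the others. For each choice, the distance is the length of a projection onto an independent $s$-dimensional subspace. By Theorem \ref{thm:dg}, a given vector is bad with probability at most
\[
(2eN/k)^{k-1}(e\beta)^{s/2}=2^{-s}\le1/2.
\]
So in some outcome at least $N/2$ vectors are not bad. They form a matrix with $\kappa_k\le3k/(2\beta)$. Hence $\Gamma^2\ge N\beta/(3k)\ge c(N/k)^{1-2a}$.

\emph{Upper bound.} Let $U$ have $n\le N$ rows of norm at most $1$, with $\kappa_k(U)$ finite, and set $\epsilon=\kappa_k(U)^{-1/2}\le1$. We must bound $\epsilon\sqrt n$. If $n\le2k$, it is at most $\sqrt2$, so assume $n>2k$.

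Each row is at distance at least $\epsilon$ from the span of any $k-1$ others. Let $h=\lfloor k/2\rfloor$. If $k$ is odd, project all rows onto the orthogonal complement of the last row, and discard that row. In either case we have $n'\ge n/2$ vectors $u_j$ in the unit ball of $\R^d$, each at distance at least $\epsilon$ from the span of any $2h-1$ others. Here $d=r-(k-2h)\ge2h$ and $b=h/(d-h)$.

Let $\omega_j$ be the volume of the unit ball of $\R^j$, and let $\vartheta=1/(2h^2)$. For a set $J$ of $h$ indices, define
\[
G_J=\Big\{x=\sum_{j\in J}z_ju_j\ :\ \|x\|\le1,\ |z_j|\ge\vartheta\text{ for all }j\in J\Big\}.
\]
Since $\|u_j\|\le1$, the number $|z_j|$ is at least the distance from $x$ to the span of the other vectors in $J$. So $G_J$ contains the $h$-dimensional unit ball with $h$ slabs of half-width $\vartheta$ removed. Inside the ball, each slab has volume at most $2\vartheta\omega_{h-1}\le h\vartheta\omega_h$, because the ball contains a double cone of volume $2\omega_{h-1}/h$. Hence $G_J$ has $h$-dimensional volume at least $\omega_h/2$.

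If $J\ne J'$, choose $j\in J\setminus J'$. The difference between a point of $G_J$ and a point of $G_{J'}$ is $z_ju_j$ plus a combination of at most $2h-1$ other vectors. Its norm is therefore at least $\vartheta\epsilon$.

Now thicken each $G_J$ by an open ball of radius $\vartheta\epsilon/2$ in the orthogonal complement of its span. The resulting sets are disjoint and lie in the ball of radius $2$. Comparing volumes,
\[
\binom{n'}{h}\frac{\omega_h\omega_{d-h}}{2}\Big(\frac{\vartheta\epsilon}{2}\Big)^{d-h}\le2^d\omega_d\le2^d\omega_h\omega_{d-h}.
\]
We have $\binom{n'}{h}\ge(n/k)^h$ and $d+1\le3(d-h)$. It follows that $\vartheta\epsilon/2\le8(k/n)^b$, and so
\[
\epsilon\sqrt n\le8k^{5/2}(n/k)^{1/2-b}.
\]
Maximizing over $k\le n\le N$ completes the proof.
\end{proof}

\section{Results from Online Learning and Matrix Analysis}
\label{sec:standard}

\begin{theorem}[FTRL; Chapter 28 of \cite{book}]
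\label{thm:ftrl}
Let $\psi$ be as in \eqref{eq:psi}, with Bregman divergence $D_\psi$. Let $p_t$ minimize $\psi(p)+\sum_{s<t}\langle p,z_s\rangle$ over the simplex. For all $z_1,\ldots,z_T\in\R^N$ and every $u$ in the simplex,
\[
\sum_t\langle p_t-u,z_t\rangle\le\psi(u)-\psi(p_1)+\sum_t\big(\langle p_t-p_{t+1},z_t\rangle-D_\psi(p_{t+1},p_t)\big).
\]
\end{theorem}

\begin{theorem}[\Ada; a consequence of Theorem 6 of \cite{ada}]
\label{thm:ada}
\Ada{} has no parameters. For all loss vectors $z_1,\ldots,z_T\in[-G,G]^n$, its distributions $p_t$ satisfy
\[
\sum_t\langle p_t,z_t\rangle-\min_i\sum_tz_t(i)\le2\sqrt{\log n\sum_{t,i}p_t(i)z_t(i)^2}+2G\Big(\frac43\log n+2\Big).
\]
\end{theorem}

\begin{theorem}[Online regression \cite{vovk,aw}]
\label{thm:vaw}
Let $\lambda>0$, and let $(x_s,y_s)\in[-1,1]^d\times[-1,1]$ for $s\le n$. The predictions
\[
\hat y_s=x_s^\top\Big(\lambda I+\sum_{j\le s}x_jx_j^\top\Big)^{-1}\sum_{j<s}y_jx_j
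\]
satisfy, for every $\theta\in\R^d$,
\[
\sum_s(\hat y_s-y_s)^2\le\sum_s(\langle\theta,x_s\rangle-y_s)^2+\lambda\|\theta\|^2+d\log(1+n/\lambda).
\]
\end{theorem}

\begin{theorem}[Restricted invertibility \cite{bt}, in the form of Theorem 2 of \cite{ss}]
\label{thm:ri}
If $v_1,\ldots,v_m\in\R^n$ satisfy $\sum_iv_iv_i^\top=I_n$, there is a set $J\subset[m]$ of size $\lfloor n/4\rfloor$ such that $\|\sum_{i\in J}x_iv_i\|^2\ge\frac{n}{4m}\|x\|^2$ for all $x\in\R^J$.
\end{theorem}

\begin{theorem}[Lemma 2.2 of \cite{dg}]
\label{thm:dg}
Let $u$ be uniform on the unit sphere of $\R^r$, and let $P$ be an orthogonal projection of rank $s<r$. For $0<\beta<1$,
\[
\Pr\big[\|Pu\|^2\le\beta s/r\big]\le\big(\beta e^{1-\beta}\big)^{s/2}\le(e\beta)^{s/2}.
\]
\end{theorem}

\end{document}
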